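# Smoothing Paths that Reach Maximally Complementary Solutions of All Solvable Monotone LCPs Cannot Go Beyond Sufficient Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Huang gave a smoothing function that leads to a maximally complementary solution of every solvable linear complementarity problem (LCP) with a sufficient matrix. We ask whether another smoothing function can cover more matrices. We allow any reformulation of the complementarity condition whose smoothed problems have at most one solution for $P_0$ matrices. Suppose that, on all solvable monotone LCPs, the path exists, is bounded, and accumulates only at solutions whose support contains that of every other solution. We prove that the same then holds for every sufficient matrix, as long as the path exists, and that it fails for every other matrix at some solvable right-hand side. We also construct a column sufficient matrix of order four on which every reformulation of this kind fails, even one designed for that matrix alone.

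**Keywords** Linear complementarity problem, smoothing path, maximally complementary solution, sufficient matrix, column sufficient matrix.

**AMS subject classifications** 90C33, 65K10.

## 1 Introduction

Let $M\in\Re^{n\times n}$ and $q\in\Re^n$. The linear complementarity problem LCP$(M,q)$ asks for a point $z=(x,s)$ of $\mathcal S(M,q):=\mathcal F(M,q)\cap\mathcal Z$, where
$$\mathcal F(M,q):=\{(x,s): s=Mx+q\},\qquad \mathcal Z:=\{(x,s)\ge0: x^Ts=0\}.$$
Write $\circ$ for the componentwise product. The matrix $M$ is *monotone* if $x^TMx\ge0$ for all $x$. It is *column sufficient* if $x\circ Mx\le0$ forces $x\circ Mx=0$, *row sufficient* if $M^T$ has this property, and *sufficient* if both do [5]. Each of these classes lies in $P_0$, the class of matrices with nonnegative principal minors. Equivalently, $M\in P_0$ if every $x\ne0$ has an index with $x_i\neq0$ and $x_i(Mx)_i\ge0$.

We call a solution *maximally complementary* if it is positive in every component in which some solution is positive. Two solutions $z,z'$ of one LCP satisfy
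$$(x-x')\circ M(x-x')=-x\circ s'-x'\circ s\le0. \tag{1.1}$$
For column sufficient $M$ this gives $x\circ s'=x'\circ s=0$. The solution set is then convex, and its maximally complementary points are those with the largest number of positive components. For other matrices the two notions differ, and we treat the counting notion in Subsection 4.3.

Sun and Huang [14] replace the condition $z\in\mathcal Z$ by $\Phi(\mu,z)=0$, where $\Phi_i(\mu,z):=\phi(\mu,x_i,s_i)$ and
$$\phi(\mu,a,b):=(1+\mu)(a+b)-\sqrt{(1-\mu)^2(a-b)^2+4\mu}. \tag{1.2}$$
For a solvable LCP with a sufficient matrix, their Newton iterates are bounded and accumulate only at maximally complementary solutions. Their finite termination test rests on these two facts. Related limit theorems for interior-point methods appear in [8] for monotone problems and in [10, 13] for sufficient matrices.

These results stop at sufficient matrices, and so does recent work on complexity [7, 12]. Yet maximally complementary solutions exist for every solvable LCP with a column sufficient matrix. The restriction might therefore come from the particular smoothing function, or from the $P_*(\kappa)$ inequality [11, 15] used in the proofs. We show that it comes from neither. To cover all smoothing functions at once, we keep only their zero sets.

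**Definition 1.1** A *smoothing scheme* is a family of sets $C_\mu\subset\Re^{2n}$, $\mu>0$, such that $C_\mu\cap\mathcal F(M,q)$ has at most one point whenever $M\in P_0$ and $q\in\Re^n$. This point $z(\mu)$, where it exists, traces the *path* of LCP$(M,q)$.

The scheme *succeeds on* $M\in P_0$ if the following holds for every $q$ with $\mathcal S(M,q)\ne\emptyset$: the path exists and is bounded on some interval $(0,\bar\mu]$, and all its accumulation points as $\mu\downarrow0$ are maximally complementary solutions.

No differentiability, symmetry, or regularity in $\mu$ is required. The definition includes the central path, Tikhonov regularization, and every method that replaces each complementarity condition by a strictly decreasing curve. Most of our results use the following condition, which the function (1.2) satisfies.

**Assumption 1.2** *The scheme succeeds on every monotone matrix of order $n$.*

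We prove the following.

- Under Assumption 1.2, the path of every solvable LCP with a sufficient matrix, where it exists, is bounded as $\mu\downarrow0$ and accumulates only at maximally complementary solutions (Theorem 4.2).
- Every matrix that is not sufficient has a solvable right-hand side on which all schemes satisfying Assumption 1.2 fail (Theorem 4.4).
- Among $P_0$ matrices, the two conclusions of Sun and Huang hold throughout their neighborhood of the path only for sufficient matrices, even with the counting notion of maximality (Theorem 4.7).
- There is a column sufficient matrix of order four on which no scheme succeeds, whether or not it satisfies Assumption 1.2 (Theorem 4.10).

We know of no earlier result on maximal complementarity that covers all smoothing functions. The closest in spirit is that of den Hertog, Roos, and Terlaky [9], who characterize sufficient matrices by the applicability of one algorithm, the criss-cross method, to $M$ and $M^T$.

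Section 2 derives a comparison principle for schemes. Section 3 applies it to a family of monotone test problems. Section 4 contains the four theorems, and Section 5 discusses their scope.

We write $E$ for the identity matrix, $e^i$ for the $i$-th unit vector, and $e$ for the vector of ones. For a vector $u$, put $u^+:=\max\{u,0\}$ and $u^-:=\max\{-u,0\}$. Given $M$ and $\bar z\in\mathcal Z$, the LCP *generated by* $\bar z$ is LCP$(M,\bar s-M\bar x)$, which has $\bar z$ as a solution. For $h=(v,r)$ and $z=(x,s)$ we put
$$[h,z]:=v^Ts+r^Tx.$$

## 2 Smoothing Schemes and Their Properties

Uniqueness for $P_0$ matrices forces $x_i$ and $s_i$ to move in opposite directions on $C_\mu$.

**Proposition 2.1** *A family $\{C_\mu\}$ is a smoothing scheme if and only if, for all $\mu$, all $z,z'\in C_\mu$, and all $i$,*
$$x_i'\ne x_i\quad\Longrightarrow\quad (x_i'-x_i)(s_i'-s_i)<0. \tag{2.3}$$

**Proof.** Suppose that (2.3) fails at $i$, and put $M:=(s'-s)(e^i)^T/(x_i'-x_i)$. Its only possibly nonzero principal minor is $M_{ii}\ge0$, so $M\in P_0$. The distinct points $z,z'$ both lie in $\mathcal F(M,s-Mx)$, so the family is not a scheme.

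Conversely, let $M\in P_0$. Two distinct points of $\mathcal F(M,q)$ have $x'\ne x$ and $s'-s=M(x'-x)$. Hence they violate (2.3) at some index. □

**Proposition 2.2** *Let $z,z'\in C_\mu$ for a smoothing scheme, and let $h=(v,r)$ with $v\ne0$. Suppose that each nonzero component of $h$ has the same strict sign as the corresponding component of $z'-z$. Then $[h,z']<[h,z]$.*

**Proof.** By (2.3), $v_i(s_i'-s_i)<0$ whenever $v_i\ne0$, and $r_i(x_i'-x_i)\le0$ for all $i$. Add these inequalities. □

We next verify Assumption 1.2 for (1.2), allowing a residual of order $\mu$. The estimate below is the monotone case of the computation in [14].

**Proposition 2.3** *Let $g:(0,\infty)\to\Re^n$ be bounded. The sets $C_\mu:=\{z:\Phi(\mu,z)=\mu g(\mu)\}$ form a smoothing scheme satisfying Assumption 1.2. Its path exists for all $M\in P_0$, $q\in\Re^n$, and $\mu>0$.*

**Proof.** Fix $\mu$ and parameterize $C_\mu$ by $y=x-s\in\Re^n$, using
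$$x_i+s_i=\rho_i(y_i):=\frac{\mu g_i+\sqrt{(1-\mu)^2y_i^2+4\mu}}{1+\mu}.$$
We have $|\rho_i'|\le|1-\mu|/(1+\mu)<1$. Thus the map $y\mapsto Mx-s$ has Jacobian $MD+E-D$, where $D$ is diagonal with entries in a fixed compact subset of $(0,1)$. For $M\in P_0$ these matrices are nonsingular, and by compactness their inverses are uniformly bounded. By Hadamard's global inverse function theorem the map is a bijection. This proves existence and uniqueness.

Now let $M$ be monotone, $z^*\in\mathcal S(M,q)$, $\mu\le1$, and $z=z(\mu)$. Put
$$\hat x:=x+\mu(s-g/2),\qquad \hat s:=s+\mu(x-g/2).$$
By [14, Proposition 2.1], these vectors are positive and $\hat x\circ\hat s=\mu e$. Therefore
$$\frac1\mu(\hat x-x^*)^T(\hat s-s^*)=n-\sum_i\Big(\frac{x_i^*}{\hat x_i}+\frac{s_i^*}{\hat s_i}\Big).$$
Since $(x-x^*)^T(s-s^*)\ge0$, the left side is at least
$$(x-x^*)^T(x-g/2)+(s-s^*)^T(s-g/2)+\mu(x-g/2)^T(s-g/2).$$
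This is at least $\frac12\|z\|^2-c(1+\|z\|)$ for some $c$ independent of $\mu$. It follows that $z$ and all the ratios $x_i^*/\hat x_i$, $s_i^*/\hat s_i$ are bounded. As $\mu\downarrow0$ we have $(\hat x,\hat s)-z\to0$. So every accumulation point is a solution that is positive wherever $z^*$ is. Since $z^*$ was arbitrary, it is maximally complementary. □

## 3 The Monotone Test Problems

A *normal* of $M$ is a vector $h=(v,-M^Tv)$ with $v\ne0$. Equivalently, it is a nonzero $h$ for which $[h,\cdot]$ is constant on $\mathcal F(M,q)$. This property does not depend on $q$.

We say that $h$ *opens* $\bar z\in\mathcal Z$ if $\bar z+th\in\mathcal Z$ for all small $t>0$ and $h$ is positive in some component where $\bar z$ is zero. If $h=(v,r)$ opens $\bar z$, then $v^Tr=0$, because $v^Tr$ is the coefficient of $t^2$ in $(\bar x+tv)^T(\bar s+tr)$.

We shall compare the path of a given LCP with the path of a monotone LCP that shares one of its normals.

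**Lemma 3.1** *Let $h=(v,r)$ with $v\ne0$ and $v^Tr=0$, and put*
$$M_h:=E+\|v\|^{-2}\,(rv^T-vr^T-vv^T).$$
*Then $M_h$ is monotone and has $h$ as a normal. For $\bar z\in\mathcal Z$, the LCP with matrix $M_h$ generated by $\bar z$ has solution set $(\bar z+\Re h)\cap\mathcal Z$.*

**Proof.** Direct calculation gives $M_hv=r$, $M_h^Tv=-r$, and
$$d^TM_hd=\|d\|^2-(v^Td)^2/\|v\|^2\ge0,$$
with equality only for $d\in\Re v$. The line $\bar z+\Re h$ satisfies the linear equations of the LCP because $M_hv=r$. By (1.1), any solution $z$ has $x-\bar x\in\Re v$, so it lies on this line. □

The next lemma places no condition on $M$. It yields both the positive and the negative theorem.

**Lemma 3.2** *Let Assumption 1.2 hold, and let $M$ and $q$ be arbitrary. Suppose that $\mu_k\to0$, $z^k\in C_{\mu_k}\cap\mathcal F(M,q)$, and $z^k\to\bar z$. Then $\bar z\in\mathcal S(M,q)$, and no normal of $M$ opens $\bar z$.*

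**Proof.** Put $z':=((\bar x-\bar s)^+,(\bar x-\bar s)^-)\in\mathcal Z$. The LCP with matrix $E$ generated by $z'$ has no other solution, so its path converges to $z'$. Comparing this path with $z^k$ by (2.3) gives
$$(\bar x-x')\circ(\bar s-s')\le0.$$
But $\bar x-x'=\bar s-s'$. Hence $\bar z=z'\in\mathcal Z$, and $\bar z$ is a solution.

Suppose that a normal $h$ of $M$ opens $\bar z$. Let $\tilde z^k\in C_{\mu_k}$ lie on the path of the LCP with matrix $M_h$ generated by $\bar z$. By Lemma 3.1, the solutions of this LCP have the form $\bar z+th$. Since $h$ opens $\bar z$, the maximally complementary ones have $t>0$. So, along a subsequence,
$$\tilde z^k-z^k\to th\quad\text{with } t>0.$$
Proposition 2.2 then gives $[h,\tilde z^k]<[h,z^k]$ for large $k$ in the subsequence. However, $h$ is a normal of both $M_h$ and $M$, so both sides equal $[h,\bar z]$. This is a contradiction. □

## 4 The Matrices on Which a Scheme Succeeds

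The first two subsections determine these matrices under Assumption 1.2. The third applies the answer to the analysis of Sun and Huang. The fourth drops Assumption 1.2.

### 4.1 Convergence for Sufficient Matrices

We use one known property of a sufficient matrix $M$:
$$u\circ Mu=0,\quad u\circ Md+d\circ Mu\le0\quad\Longrightarrow\quad u\circ Md+d\circ Mu=0. \tag{4.4}$$
It is part of the characterization of E.-Nagy and Végh [7, Theorem 1.4]. It also follows from Väliaho's theorem [15], by applying the $P_*(\kappa)$ inequality to $u+td$ and letting $t\downarrow0$. We need its dual form, which is related to the inclusion of sufficient matrices in Eaves' class $L$ [1].

**Proposition 4.1** *Let $M$ be sufficient, $u\ne0$, and $u\circ Mu=0$. Then $M$ has a normal with exactly the sign pattern of $(u,Mu)$.*

**Proof.** By (4.4), the subspace $\{u\circ Md+d\circ Mu:d\in\Re^n\}$ contains no nonzero nonpositive vector. By Stiemke's theorem of the alternative, it is orthogonal to some $\lambda>0$. This means that $M^T(\lambda\circ u)+\lambda\circ Mu=0$. Hence $(\lambda\circ u,\lambda\circ Mu)$ is a normal. □

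**Theorem 4.2** *Let Assumption 1.2 hold, let $M$ be sufficient, and let $\mathcal S(M,q)\ne\emptyset$. Then every sequence $z^k\in C_{\mu_k}\cap\mathcal F(M,q)$ with $\mu_k\to0$ is bounded, and its accumulation points are maximally complementary solutions.*

**Proof.** Suppose first that the sequence is unbounded. Passing to a subsequence, assume that $\|z^k\|\to\infty$ and $z^k/\|z^k\|\to(u,w)$. Then $w=Mu$ and $u\ne0$. Comparing $z^k$ by (2.3) with the bounded path of LCP$(E,0)$ gives $u\circ w\le0$, and hence $u\circ w=0$. Let $h=(v,r)$ be the normal supplied by Proposition 4.1. It satisfies $v^Tr=0$.

Choose $z^*\in\mathcal S(M,q)$. Let $\tilde z^k\in C_{\mu_k}$ lie on the path of the LCP with matrix $M_h$ generated by $z^*$. These points are bounded, so for large $k$ the vector $z^k-\tilde z^k$ has the signs of $h$ on the support of $h$. Proposition 2.2 gives $[h,z^k]<[h,\tilde z^k]$, although both sides equal $[h,z^*]$. Thus $\{z^k\}$ is bounded.

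Now let $\bar z$ be an accumulation point. It is a solution by Lemma 3.2. Suppose that another solution $z^*$ is positive in a component where $\bar z$ is zero. By (1.1) and column sufficiency, each index satisfies $\bar x_i=x_i^*=0$ or $\bar s_i=s_i^*=0$. Consequently every vector with the sign pattern of $z^*-\bar z$ opens $\bar z$. Proposition 4.1, applied to $u=x^*-\bar x$, gives a normal with this sign pattern. This contradicts Lemma 3.2. □

### 4.2 Failure for All Other Matrices

A principal pivot exchanges $x_i$ with $s_i$ for the indices of a nonsingular principal submatrix, possibly empty. It carries the sets $\mathcal F(M,q)$ onto the sets $\mathcal F(A,q')$, where $A$ is the *principal pivotal transform* and $q\mapsto q'$ is a bijection. The exchange preserves $\mathcal Z$ and $[\cdot,\cdot]$. It therefore preserves solutions, maximal complementarity, normals, and the opening relation. The same is true of a renumbering of the indices.

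The $P_0$ property and column sufficiency pass to principal pivotal transforms and to principal submatrices [4]. We also use the theorem of Cottle and Guu [3]:

*A matrix of order $n\ge2$ is column (row) sufficient if and only if all $2\times2$ principal submatrices of all its principal pivotal transforms are column (row) sufficient.*

For $n=1$, every $P_0$ matrix is sufficient.

**Lemma 4.3** *A $P_0$ matrix of order two that is not column sufficient has, after renumbering, the form $\begin{pmatrix}0&0\\c&d\end{pmatrix}$ with $c\ne0$ and $d\ge0$.*

**Proof.** Write the matrix as $\begin{pmatrix}a&b\\c&d\end{pmatrix}$, and let $y$ violate column sufficiency. Since $a,d\ge0$, both components of $y$ are nonzero. Renumber so that the second product is negative, and put $\xi:=y_2/y_1$. Then $-b\xi\ge a\ge0$ and $-c/\xi>d\ge0$. If $b\ne0$, multiplication gives $bc>ad$, contrary to the $P_0$ property. Hence $b=a=0$ and $c\ne0$. □

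**Theorem 4.4** *Suppose that $M$ is not sufficient. Then there is a vector $q$ with $\mathcal S(M,q)\ne\emptyset$ and the following property. For every scheme satisfying Assumption 1.2, no sequence $z^k\in C_{\mu_k}\cap\mathcal F(M,q)$ with $\mu_k\to0$ converges to a maximally complementary solution.*

**Proof.** If $M$ is not column sufficient, the classical construction of [5] applies. Take $u$ with $u\circ Mu\le0$ and $u_i(Mu)_i<0$ for some $i$. The points $(u^+,(Mu)^+)$ and $(u^-,(Mu)^-)$ lie in $\mathcal Z$ and generate the same LCP. One has $x_i>0$ and the other has $s_i>0$, so this LCP has no maximally complementary solution.

Now let $M$ be column sufficient but not row sufficient. By Lemma 3.2, it is enough to find a solvable LCP$(M,q)$ and a normal that opens all its maximally complementary solutions. This statement does not involve the scheme and is invariant under principal pivots. By the Cottle–Guu theorem and the transpose of Lemma 4.3, we may assume that the leading block of $M$ is
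$$\begin{pmatrix}0&b\\0&d\end{pmatrix},\qquad b\ne0.$$
Here $d>0$, since otherwise $(-b,1)$ would violate column sufficiency of the block.

Take $q:=(0,0,1,\dots,1)$. Then $x=te^1$ gives a solution for all small $t\ge0$. Compare any solution with $(0,q)$ using (1.1). This gives $x_k=0$ for $k\ge3$. Then $s_2=dx_2$, so $x_2=s_2=0$, and also $s_1=0$. The maximally complementary solutions are therefore positive exactly in $x_1,s_3,\dots,s_n$.

The normal $(v,r)$ with $v=-e^1/b$ has
$$r=(0,\,1,\,M_{13}/b,\dots,M_{1n}/b).$$
It increases $s_2$ and otherwise changes only $x_1,s_3,\dots,s_n$. So it opens every maximally complementary solution. □

The vector $q$ depends only on $M$. Hence it does not help to choose among the schemes satisfying Assumption 1.2 after seeing the data.

**Corollary 4.5** *Suppose that a scheme satisfies Assumption 1.2, and that its path exists for small $\mu$ on every solvable LCP with a sufficient matrix. Then it succeeds on a $P_0$ matrix if and only if that matrix is sufficient.*

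**Remark 4.6** The limit can miss every positive component. Let $M=e(e^n)^T$ and $q=0$, so that $s_i=x_n$ for all $i$. This matrix is column sufficient. The solutions are the points with $x\ge0$, $x_n=0$, and $s=0$, and a maximally complementary one has $n-1$ positive components. The normal $(e^n-e^i,0)$ opens every solution with $x_i>0$. By Lemma 3.2, the only possible accumulation point under Assumption 1.2 is $z=0$.

### 4.3 Sharpness of the Results of Sun and Huang

For $\beta>1$, define
$$\Omega_\beta(M,q):=\{(\mu,z):\ \mu>0,\ z\in\mathcal F(M,q),\ \mu^2+\|\Phi(\mu,z)\|^2\le\beta^2\mu^2\}.$$
The iterates of [14] stay in this neighborhood. The proofs of boundedness and maximal complementarity in that paper (Lemma 4.1 and Theorem 4.3) are based on this fact. We now prove the converse, using the counting notion of maximality adopted there.

**Theorem 4.7** *Let $M\in P_0$ and $\beta>1$. The following are equivalent.*

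*(i) $M$ is sufficient.*

*(ii) Whenever $\mathcal S(M,q)\ne\emptyset$, every sequence $(\mu_k,z^k)\in\Omega_\beta(M,q)$ with $\mu_k\to0$ is bounded, and each accumulation point of $\{z^k\}$ is a solution with the largest possible number of positive components.*

**Proof.** Assume (i). It suffices to treat subsequences on which the $\mu_k$ are distinct. Put $g(\mu_k):=\Phi(\mu_k,z^k)/\mu_k$, and $g(\mu):=0$ elsewhere. Then $g$ is bounded, and (ii) follows from Proposition 2.3 and Theorem 4.2.

Now suppose that $M$ is not sufficient. If $M$ is column sufficient, the two notions of maximality agree. The path $\Phi(\mu,z)=0$ then violates (ii), by Proposition 2.3 and Theorem 4.4.

It remains to treat a matrix that is not column sufficient. Since $\phi$ is symmetric in $a$ and $b$, statement (ii) is invariant under principal pivots. By the Cottle–Guu theorem, we may assume that the leading block of $M$ is as in Lemma 4.3. Consider the LCP generated by $\bar x=e^1$ and $\bar s=(0,0,1,\dots,1)$. The solution $\bar z$ has $n-1$ positive components. For small $t>0$, the vector $x=(1+tc)e^1$ gives a solution with $s_2=tc^2>0$, and so with $n$ positive components.

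Let $z(\mu)\in\mathcal F(M,q)$ be determined by
$$x(\mu):=e^1+\sqrt\mu\,\Big(\frac{1-d}{c}\,e^1+e^2\Big).$$
Then $z(\mu)\to\bar z$. The second pair is $(x_2,s_2)=(\sqrt\mu,\sqrt\mu)$, where $\phi=2\mu^{3/2}$. Every other pair is $(a,0)$ or $(0,a)$ with $a=1+O(\sqrt\mu)$, where
$$\phi=\frac{4\mu(a^2-1)}{(1+\mu)a+\sqrt{(1-\mu)^2a^2+4\mu}}=O(\mu^{3/2}).$$
Thus $(\mu,z(\mu))\in\Omega_\beta(M,q)$ for small $\mu$, and (ii) fails. □

**Remark 4.8** With the counting notion, the neighborhood in (ii) cannot be replaced by the exact path. Consider
$$s_1=q_1,\qquad s_2=x_1+x_3+q_2,\qquad s_3=-x_2+q_3.$$
The matrix is in $P_0$, and $x=(1,-1,0)$ shows that it is not column sufficient. The LCP is solvable exactly when $q_1,q_3\ge0$.

On the path $\Phi=0$ we then have $x_1=\bar x_1+O(\mu)$, where $\bar x_1=1$ if $q_1=0$ and $\bar x_1=0$ otherwise. For small $\mu$, after a change of order $\mu$ in $s_2$, the last two pairs lie in some $\Omega_\beta$ for the skew-symmetric LCP obtained by fixing $x_1=\bar x_1$. That LCP expresses optimality in a solvable linear program, so it has a strictly complementary solution [6]. By Theorem 4.7, the full path is bounded as $\mu\downarrow0$, and its accumulation points have three positive components.

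### 4.4 A Matrix on Which Every Scheme Fails

A scheme that gives up Assumption 1.2 can succeed on a matrix that is not sufficient. For $M=\begin{pmatrix}0&1\\0&1\end{pmatrix}$, define $C_\mu$ by
$$x_1=(1-s_1/\mu)^+,\qquad x_2=(-s_2/\mu^2)^+.$$
This is a scheme by Proposition 2.1. The LCP is solvable exactly when $p:=q_1+q_2^-\ge0$. On the path, $x_2=q_2^-+O(\mu^2)$ and $s_1=p+O(\mu^2)$. Hence $x_1\to1$ if $p=0$, and $x_1\to0$ if $p>0$. In both cases the limit is maximally complementary.

This scheme works by smoothing the second pair on a finer scale than the first. We now construct a matrix with two blocks, each of which would need the finer scale. For $\theta>0$, let
$$M^\theta:=\begin{pmatrix}1&1&0&0\\1&1&\theta&\theta\\0&0&1&1\\-\theta&-\theta&1&1\end{pmatrix}.$$
Repeating columns in this way is the usual device for writing a vertical LCP [2] in square form. With $y_1:=x_1+x_2$ and $y_2:=x_3+x_4$, we have
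$$M^\theta x=(y_1,\ y_1+\theta y_2,\ y_2,\ y_2-\theta y_1). \tag{4.5}$$
As $\theta\downarrow0$, these matrices tend to a symmetric positive semidefinite matrix.

**Lemma 4.9** *The matrix $M^\theta$ is column sufficient. The solutions of the LCP generated by $\bar z\in\mathcal Z$ are the points $z\in\mathcal Z$ with $s=\bar s$ and $y=\bar y$.*

**Proof.** Let $y\ne0$. If $y_1\ne0$ and $y_1y_2\ge0$, then the first two components of (4.5) have the sign of $y_1$, and so does $x_1$ or $x_2$. Otherwise $y_2\ne0$ and $y_1y_2\le0$. Then the last two components have the sign of $y_2$, and so does $x_3$ or $x_4$.

Thus $x\circ M^\theta x\le0$ implies $y=0$, and hence $M^\theta x=0$. This proves the first assertion. The second follows from (1.1). □

**Theorem 4.10** *For every $\theta>0$, no smoothing scheme succeeds on $M^\theta$.*

**Proof.** Suppose that some scheme succeeds. All LCPs in this proof have matrix $M^\theta$, and "eventually" means "for all sufficiently small $\mu$". By (2.3), the paths $z,z'$ of any two solvable LCPs satisfy
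$$\limsup_{\mu\downarrow0}x_i(\mu)<\liminf_{\mu\downarrow0}x_i'(\mu)\quad\Longrightarrow\quad s_i(\mu)>s_i'(\mu)\ \text{ eventually.} \tag{4.6}$$

For $t>0$, the LCP generated by $(te^i,e-e^i)$ has a unique solution, so $x_i\to t$ along its path. Denote the component $s_i$ of this path by $\gamma_i(t)$, suppressing $\mu$. By (4.6), if $t<t'$ then $\gamma_i(t)>\gamma_i(t')$ eventually.

Let $P$ be either of the blocks $\{1,2\}$ and $\{3,4\}$, let $Q$ be the other, and put $\Gamma_P(t):=\sum_{i\in P}\gamma_i(t)$. By (4.5), each row of $M^\theta$ is a linear combination of the two rows of the other block. Let $K$ bound the absolute values of all the coefficients.

*Claim.* For every $\tau>0$ there is $\sigma\in(0,\tau)$ such that, for each $t\in(0,1)$, eventually
$$\Gamma_Q(t)-\Gamma_Q(1)\le2K\big(\Gamma_P(\sigma)-\Gamma_P(\tau)\big). \tag{4.7}$$
It is essential that $\sigma$ does not depend on $t$.

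To prove the claim, let $j\in Q$, let $j'$ be the other element of $Q$, and let $\alpha\in\{0,2\}$. Let $z^{j,\alpha}$ be the path of the LCP generated by
$$\bar x=\frac\tau4\sum_{i\in P}e^i+\alpha e^j,\qquad \bar s=e^{j'}.$$
By Lemma 4.9, every solution has $x_j=\alpha$ and $\sum_{i\in P}x_i=\tau/2$. Every maximally complementary solution has $x_i>0$ for both $i\in P$. The accumulation points of these four paths form a compact set. Hence there is one $\sigma\in(0,\tau)$ such that, on all four paths,
$$\sigma<\liminf x_i\le\limsup x_i<\tau,\qquad i\in P.$$
For each $t\in(0,1)$, (4.6) now gives eventually
$$\gamma_i(\tau)<s_i^{j,\alpha}<\gamma_i(\sigma)\quad(i\in P),\qquad s_j^{j,0}>\gamma_j(t),\qquad s_j^{j,2}<\gamma_j(1).$$
On each of these paths $s-\bar s=M^\theta(x-\bar x)$, and $\bar s$ vanishes on $P\cup\{j\}$. So $s_j$ is the same linear combination of the $s_i$, $i\in P$, for $\alpha=0$ and for $\alpha=2$. Therefore
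$$\gamma_j(t)-\gamma_j(1)<s_j^{j,0}-s_j^{j,2}\le K\sum_{i\in P}\big|s_i^{j,0}-s_i^{j,2}\big|\le K\big(\Gamma_P(\sigma)-\Gamma_P(\tau)\big).$$
Summing over $j\in Q$ proves the claim.

Fix an integer $N\ge4K$. Apply the claim $N$ times, starting from $\tau=1$ and taking each $\sigma$ as the next $\tau$. Call the last value $\sigma_P\in(0,1)$. When the $N$ inequalities (4.7) are added, their right sides telescope. Thus, for each $t\in(0,1)$, eventually
$$\Gamma_Q(t)-\Gamma_Q(1)\le\tfrac12D_P,\qquad\text{where } D_P:=\Gamma_P(\sigma_P)-\Gamma_P(1). \tag{4.8}$$
Exchanging the blocks defines $\sigma_Q$ and $D_Q$ in the same way. Take $t=\sigma_Q$ in (4.8) and $t=\sigma_P$ in its counterpart. Then eventually $D_Q\le D_P/2$ and $D_P\le D_Q/2$. This is impossible, since both quantities are eventually positive. □

## 5 Final Remarks

Under Assumption 1.2, and given existence of the path, the class of matrices on which a scheme succeeds does not depend on the scheme. It is always the class of sufficient matrices. In this sense the function (1.2) is best possible. For a new smoothing scheme, boundedness and maximal complementarity need to be checked only on monotone problems, and Theorem 4.2 then gives the sufficient case without further estimates.

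Our negative results concern limits of paths and of sequences near them. They do not exclude algorithms that enlarge the support of a computed solution by further work, such as pivoting or solving auxiliary problems. Subsection 4.4 shows that some column sufficient matrices outside the sufficient class admit a scheme of their own and that others do not. We have not characterized those that do, and we do not know whether order four is the smallest possible in Theorem 4.10.
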